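# Universality of the Replica Formula for Bilinear Inference from Flat Isotropic Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**—Parametric bilinear generalized approximate message passing (P-BiG-AMP) was derived for an i.i.d. Gaussian measurement tensor, but it is applied to structured tensors. We prove that the replica formula predicted for the Gaussian tensor is the exact asymptotic mutual information for a large class of structured ones. Consider a $K\times L$ matrix formed from two factors of inner dimension $R$, with i.i.d. zero-mean sub-Gaussian entries that are symmetric in at least one factor. It is measured $M\asymp RK\asymp RL$ times, through a mildly regular likelihood, using i.i.d. copies of an isotropic, sign-symmetric matrix $\Phi$ whose Frobenius norm concentrates at one. The formula holds if $R/K\to0$ and $\|\Phi\|^2/R\to0$ in probability. This covers random Pauli matrices, sparse matrices with any diverging number of nonzeros, and entry sampling at diverging sublinear rank. For the formula to hold for all such priors and likelihoods, the second condition is necessary, and so is the first when $M\ge R(K+L)$. Under Gaussian noise, the formula gives the minimum mean-squared error (MMSE) whenever its minimizer is unique, and it places the threshold for stable recovery of Bernoulli–Gaussian factors at the counting bound. The proof rests on a central limit theorem for a new measurement under the exact posterior.

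## I. Introduction

### A. Motivation

Parker and Schniter [1] introduced P-BiG-AMP to estimate vectors $b,c$ from noisy versions of $z_m=b^{\mathsf T}Z_mc$, where the known matrices $Z_m$ are the slices of a tensor. Their derivation takes the tensor to be i.i.d. Gaussian and treats each $z_m$ as Gaussian given the other measurements. Most of their experiments use very different tensors. In one, each sensing matrix has only 50 nonzero entries out of $10^4$, yet recovery succeeds near the counting bound.

Schülke, Schniter, and Zdeborová [2] later predicted the optimal performance with Gaussian sensing matrices by the replica method. This leaves a basic question: which tensors does the Gaussian theory describe?

A central case is the low-rank structure
$$z_m=R^{-1/2}\operatorname{tr}(\Phi_m^{\mathsf T}B^{\mathsf T}C),\qquad B\in\mathbb R^{R\times K},\quad C\in\mathbb R^{R\times L},\tag{1}$$
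which includes the following problems.

1. *Matrix compressive sensing*, with dense or sparse $\Phi_m$.
2. *Sensing in an operator basis*, such as the Pauli basis, where each $\Phi_m$ uses only $O(\log K)$ random bits.
3. *Matrix completion*, where $\Phi_m$ selects one entry.
4. *Rank-one sensing*, the form taken by self-calibration measurements.

We show that, at sublinear rank, one condition separates the isotropic ensembles that obey the Gaussian theory from those that do not.

### B. Approach

We study the real-valued model
$$z_m=b^{\mathsf T}Z_mc,\qquad y_m\sim p(\cdot\,|\,z_m),\qquad m=1,\dots,M.\tag{2}$$
The vectors $b\in\mathbb R^{N_b}$, $c\in\mathbb R^{N_c}$ and the slices are independent. The slices are i.i.d. copies of a random matrix $Z$, and the outputs are conditionally independent. Write $x=(b,c)$ and $N=N_b+N_c$. In the large-system limit, $M\to\infty$ and $N_a/M\to\beta_a\in(0,\infty)$ for $a\in\{b,c\}$.

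The priors and likelihood are known and fixed. We assume the following throughout.

- **(P)** The entries of $b$ and of $c$ are i.i.d., with zero-mean, unit-variance, sub-Gaussian laws $p_b$ and $p_c$.
- **(L)** Outputs lie in a Euclidean space. For some law $p_0$, the divergence $d(z)=D_{\rm KL}(p(\cdot|z)\|p_0)$ is at most a constant times $1+z^2$. Both $d(z)$ and $p(\cdot|z)$, the latter in total variation, are continuous at almost every $z$.

Condition (L) allows additive white Gaussian noise (AWGN), finite quantizers, noisy magnitudes, and Poisson counts of intensity $z^2$ or $e^z$.

Signs and rotations of the factors may be unidentifiable. We therefore allow a side observation $D^{1/2}x+g$, with $g$ standard Gaussian and $D=\operatorname{Diag}(s_b\mathbf I,s_c\mathbf I)$. Taking $s=(s_b,s_c)=0$ removes it.

For independent standard Gaussians $V,W$ and $X_a\sim p_a$, define
$$\iota_a(r)=I(X_a;\sqrt rX_a+W),\qquad \phi_a(q)=\sup_{r\ge0}\big\{\iota_a(r)-\tfrac r2(1-q)\big\}.$$
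Let $\psi(\rho)=I(z;y|V)$, where $z=\sqrt\rho\,V+\sqrt{1-\rho}\,W$ and $y\sim p(\cdot|z)$. The potential is
$$\mathcal P_s(q_b,q_c)=\psi(q_bq_c)+\sum_{a}\beta_a\big[\phi_a(q_a)+\tfrac{s_a}2(1-q_a)\big],\tag{3}$$
and the *replica formula* is the statement
$$\frac1M I\big(x;\,y,\,D^{1/2}x+g\,\big|\,Z_1,\dots,Z_M\big)\longrightarrow\min_{[0,1]^2}\mathcal P_s.\tag{4}$$
Put $\operatorname{mmse}_a=2\iota_a'$ and $\lambda=-2\psi'(q_bq_c)$. Interior stationary points of $\mathcal P_0$ satisfy
$$q_b=1-\operatorname{mmse}_b(\lambda q_c/\beta_b),\qquad q_c=1-\operatorname{mmse}_c(\lambda q_b/\beta_c).$$
These are the fixed-point equations of the P-BiG-AMP state evolution in [2].

Theorem 1 proves (4) under moment, norm, and sign conditions on $Z$. Theorem 3 applies it to (1) and shows where it stops being true. These results concern optimal estimation. We make no claim about convergence of the P-BiG-AMP iteration.

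### C. Relation to Previous Work

Formula (4) was predicted in [2], which noted that the same equations arise for matrix factorization [3]. Theorem 1 explains this agreement at diverging sublinear rank. At proportional rank, the equations of [3] were argued to be inexact in [4].

Replica formulas are proved for linear and generalized linear models with Gaussian matrices [5], [6]. For fully observed matrices in Gaussian noise, they are proved at fixed rank [7] and, in matrix-valued form, at rank $O(K^\alpha)$ with $\alpha<1/20$ [8]. A scalar formula for the symmetric model at rank $o(\sqrt{\log K})$ is proved under further hypotheses in [9]. For Gaussian slices and $R=1$, one would expect (4) to follow by combining [6] and [7]. Our contribution is to remove the Gaussian assumption, at every sublinear rank.

The closest universality result is due to Xu, Maillard, Zdeborová, and Krzakala [10], for rotationally invariant signals of proportional rank. Like [11], it assumes that the measurements of every admissible signal are asymptotically Gaussian.

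That assumption fails here, even for pairs of typical signals. Take $R=1$, symmetric priors, Pauli measurements, and a fixed Pauli matrix $P\ne\pm\mathbf I$. Then $(b,c)$ and $(Pb,Pc)$ both follow the prior, but their measurements agree up to a fair random sign, so they are not jointly Gaussian. Gaussianity must therefore be proved under the posterior. Other universality results concern regularized linear regression [12], AMP for quadratic sensing [13], and the output channel in tensor estimation [14].

We borrow several ideas. Adding one measurement at a time by a conditional central limit theorem (CLT) follows [5]. The upper bound uses adaptive interpolation [15] along an order-preserving path [8]. The lower bound uses the contact-point argument of the Hamilton–Jacobi method [16]. Our CLT is motivated by the theory of low-complexity gradients [17]. Its proof uses subsampling as in [18], Talagrand's minoration argument for chaos [19], Marton's coupling [20], and entropy continuity as in [21].

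### D. Organization and Notation

Section II collects preliminaries. Section III derives the formula from the CLT, and Section IV treats examples and necessity. Section V concludes. The appendices prove the CLT.

*Notation:* We write $|u|$ for the Euclidean norm, $\|A\|$ for the operator norm, and $\|A\|_F$ for the Frobenius norm, with $\langle A,A'\rangle=\operatorname{tr}(A^{\mathsf T}A')$. Scalar functions act on symmetric matrices through their eigenvalues. The symbol $\mathrm E_Z$ averages over $Z$ alone. The vectors $g,g',g''$ are standard Gaussian and independent of everything introduced before them. The constant $\kappa>0$ does not depend on $M$ and may change between lines.

## II. Preliminaries

### A. Bayesian Inference

For $m\ge0$ and an $N\times N$ matrix $\Gamma\succeq0$, the *state* $(m,\Gamma)$ is the experiment with data
$$\mathcal F=(y_1,\dots,y_m,\ Z_1,\dots,Z_m,\ \Gamma^{1/2}x+g).$$
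Define $\mathcal I_m(\Gamma)=I(x;\mathcal F)$ and
$$\hat x=(\hat b,\hat c)=\mathrm E[x|\mathcal F],\qquad \Sigma=\operatorname{Cov}(x|\mathcal F),\qquad Q_m(\Gamma)=\mathrm E\,\hat x\hat x^{\mathsf T}=\mathbf I-\mathrm E\Sigma.$$
Subscripts $b,c$ denote diagonal blocks. We use three standard facts. The first and third follow from data processing, and the second is the matrix I-MMSE relation [22], [23].

- **(F1)** An extra observation $\Delta^{1/2}x+g'$ is equivalent to replacing $\Gamma$ by $\Gamma+\Delta$. The matrix $Q_m(\Gamma)$ is nondecreasing in $m$ and $\Gamma$.
- **(F2)** $\mathcal I_m$ is concave and continuously differentiable, with gradient $(\mathbf I-Q_m)/2$. Also, $\frac{d}{dh}\operatorname{tr}Q_m(\Gamma+h\mathbf I)$ equals $\mathrm E\|\Sigma\|_F^2$ in the state $(m,\Gamma+h\mathbf I)$.
- **(F3)** The increment $\mathcal I_{m+1}(\Gamma)-\mathcal I_m(\Gamma)$ is nonincreasing in $m$.

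In particular, $\operatorname{mmse}_a$ is Lipschitz and nonincreasing. Linear estimation gives $\operatorname{mmse}_a(r)\le1/(1+r)$.

**Lemma 1.** *For block-diagonal $\Gamma\succeq0$,*
$$\sum_a\operatorname{tr}\iota_a(\Gamma_a)\le\mathcal I_0(\Gamma)\le\sum_aN_a\,\iota_a(\operatorname{tr}\Gamma_a/N_a).$$

*Proof.* It suffices to treat one block. The upper bound is the tangent inequality at $(\operatorname{tr}\Gamma_a/N_a)\mathbf I$, where the gradient is a multiple of $\mathbf I$. For the lower bound, follow the path $r\mapsto\min(\Gamma_a,r)\preceq r\mathbf I$. By (F1) and (F2), information grows along it at rate at least $\frac12\operatorname{mmse}_a(r)$ times the number of eigenvalues of $\Gamma_a$ above $r$. Integrate over $r$. ∎

### B. Simple Likelihoods

Call a likelihood *simple* if its alphabet is finite and each $p(y|z)$ is bounded away from zero and smooth in $z$, with bounded derivatives. The next fact is known [6].

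**Lemma 2.** *For a simple likelihood, $\psi$ is nonincreasing, concave, and continuously differentiable on $[0,1]$.*

*Proof.* Let $z=W_1$ for a Brownian motion $W$. Let $p_t(y)=\Pr(y|W_t)$, with spatial derivative $\dot p_t(y)$. Both are bounded martingales. Itô's formula gives $-\psi'(t)=\frac12\sum_y\mathrm E[\dot p_t(y)^2/p_t(y)]$. This is continuous in $t$, and nondecreasing because $(u,v)\mapsto v^2/u$ is convex for $u>0$. ∎

## III. The Universal Formula

### A. Tensor Ensembles and the Large-System Limit

We impose five conditions on the slices.

- **(A1) Balance.** $\mathrm EZZ^{\mathsf T}=\mathbf I/N_b$, $\mathrm EZ^{\mathsf T}Z=\mathbf I/N_c$, and $\mathrm E\|Z\|_F^4\to1$.
- **(A2) Flatness.** $\|Z\|\to0$ in probability.
- **(A3) Diversity.** $N\sup_{\|X\|_F=1}\mathrm E\langle Z,X\rangle^2\to0$.
- **(A4) Bounded sensitivity.** The operator norms of $N\mathrm E_Z[Zcc^{\mathsf T}Z^{\mathsf T}]$ and $N\mathrm E_Z[Z^{\mathsf T}bb^{\mathsf T}Z]$ are bounded in $L^2$.
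- **(A5) Signs.** Either $p_b$ is symmetric and $Z\overset d=-Z$, or $\sup_{\|A\|\le1}\mathrm E|\operatorname{tr}(AZAZ)|\to0$.

Condition (A1) implies $\|Z\|_F^2\to1$ in $L^2$. Condition (A3) resembles the intrinsic-freeness condition of [24].

**Theorem 1.** *Assume (P), (L), and (A1)–(A5).*

*(a) Formula (4) holds for all $s_b,s_c\ge0$.*

*(b) Suppose $s_b,s_c>0$ and $\mathcal P_s$ has a unique minimizer $(q_b,q_c)$, as it does for almost every $s$. Then, in the state $(M,D)$,*
$$\mathrm E|b-\hat b|^2/N_b\to1-q_b,\qquad \mathrm E|c-\hat c|^2/N_c\to1-q_c.$$

*(c) Suppose $s=0$ and the likelihood is AWGN of variance $\nu>0$. Let $\mathcal E_M$ be the MMSE of $z_{M+1}$ given $y_1,\dots,y_M$ and $Z_1,\dots,Z_{M+1}$. Let $\rho_-$ and $\rho_+$ be the least and greatest values of $q_bq_c$ among the minimizers of $\mathcal P_0$. Then*
$$1-\rho_+\le\liminf\mathcal E_M\le\limsup\mathcal E_M\le1-\rho_-.$$

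### B. The Law of a New Measurement

Call a state *$\Lambda$-regular* if $m\le M$, $\Gamma$ is block diagonal, $\|\Gamma\|\le\Lambda$, and
$$\operatorname{tr}[Q_m(\Gamma+h\mathbf I)-Q_m(\Gamma)]\le\Lambda hN\quad\text{for all }h>0.\tag{5}$$
At such a state, a little side information reduces the error only a little. For a new slice $Z$, put $Q=Q_m(\Gamma)$ and
$$z=b^{\mathsf T}Zc,\qquad\hat z=\hat b^{\mathsf T}Z\hat c,\qquad\rho_Z=\frac{\operatorname{tr}(Q_bZQ_cZ^{\mathsf T})}{\|Z\|_F^2}\in[0,1],$$
with $\rho_Z=0$ if $Z=0$.

**Theorem 2.** *Assume (P), (A1)–(A5), and a simple likelihood. Fix $\Lambda$ and $t\in\mathbb R$. Uniformly over $\Lambda$-regular states,*
$$\mathrm E\Big|\mathrm E\big[e^{it(z-\hat z)}\,\big|\,\mathcal F,Z\big]-e^{-t^2(1-\rho_Z)/2}\Big|\to0,\tag{6}$$
$$\mathcal I_{m+1}(\Gamma)-\mathcal I_m(\Gamma)=\mathrm E\,\psi(\rho_Z)+o(1).\tag{7}$$

The proof is in Appendix C. Equation (6) is the Gaussian approximation behind P-BiG-AMP, now for the exact posterior. The empty state $(0,0)$ is regular, so (6) also shows that $z$ converges in law to $\mathcal N(0,1)$.

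The ensemble may have no symmetry that forces $Q_b$ and $Q_c$ to be multiples of the identity. The next two subsections therefore work with full matrices. In both, the likelihood is simple.

### C. Upper Bound

Let $(q_b,q_c)$ minimize $\mathcal P_s$, and set $\rho=q_bq_c$ and $\lambda=-2\psi'(\rho)\ge0$. We exchange the measurements, one at a time, for side information. For $\epsilon\ge0$, start from $\Gamma^M=D+\epsilon\mathbf I$ and define
$$\Gamma^m=\Gamma^{m+1}+\Delta^m,\qquad\Delta^m=\lambda\operatorname{Diag}\big(q_c\mathbf I/N_b,\ \mathrm E[Z^{\mathsf T}Q_bZ]\big),$$
where $Q=Q_m(\Gamma^{m+1})$. By (A1), $\|\Delta^m\|=O(1/N)$, so the path is bounded for $\epsilon\le1$.

*Most steps are regular.* By (F1) and induction, $\Gamma^m(\epsilon+h)\succeq\Gamma^m(\epsilon)+h\mathbf I$. Hence
$$f_m(\epsilon)=\operatorname{tr}Q_m(\Gamma^{m+1}(\epsilon))/N$$
is continuous and nondecreasing, with values in $[0,1]$. Condition (5) holds at $(m,\Gamma^{m+1})$ unless $f_m(\epsilon+h)-f_m(\epsilon)>\Lambda h$ for some $h>0$. By the rising sun lemma, the set of such $\epsilon$ has measure at most $1/\Lambda$. Fix $\delta\in(0,1)$ and a large $\Lambda\ge\delta^{-2}$. For some $\epsilon\in[0,\delta]$, at most $\delta M$ steps are irregular.

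*A regular step.* Let $\bar q=\operatorname{tr}Q_b/N_b$ and $\bar\rho=\mathrm E\operatorname{tr}(Q_bZQ_cZ^{\mathsf T})=\mathrm E\rho_Z+o(1)$. By (7) and Lemma 2,
$$\mathcal I_{m+1}(\Gamma^{m+1})-\mathcal I_m(\Gamma^{m+1})\le\psi(\rho)+\tfrac\lambda2(\rho-\bar\rho)+o(1).$$
By (F2) and (5),
$$\begin{aligned}\mathcal I_m(\Gamma^m)-\mathcal I_m(\Gamma^{m+1})&\ge\tfrac12\langle\Delta^m,\mathbf I-Q\rangle-O(1/N)\\&=\tfrac\lambda2\big[q_c(1-\bar q)+\bar q-\bar\rho\big]-O(1/N).\end{aligned}$$
Since $\operatorname{tr}\Delta^m_b=\lambda q_c$ and $\operatorname{tr}\Delta^m_c=\lambda\bar q$, subtraction gives
$$\mathcal I_{m+1}(\Gamma^{m+1})-\mathcal I_m(\Gamma^m)\le\psi(\rho)-\tfrac12\sum_a(1-q_a)\operatorname{tr}\Delta_a^m+o(1).\tag{8}$$

*Summation.* At an irregular step, (8) holds up to a constant, because the alphabet is finite. Lemma 1 and the definition of $\phi_a$ give
$$\mathcal I_0(\Gamma^0)\le\sum_a\big[N_a\phi_a(q_a)+\tfrac12(1-q_a)\operatorname{tr}\Gamma^0_a\big].$$
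Adding (8) over $m$ cancels the terms $\operatorname{tr}\Delta^m_a$. Thus $\mathcal I_M(D)/M\le\min\mathcal P_s+\kappa\delta+o(1)$, with $\kappa$ independent of $\delta$.

### D. Lower Bound

Fix $\delta\in(0,1)$ and define
$$e_a(r)=\frac{(\operatorname{mmse}_a(r)-\delta)_+}{1-\delta},\qquad J_a(r)=\frac12\int_0^re_a(u)\,du\le\iota_a(r).$$
The function $e_a$ is Lipschitz, equals one at zero, and vanishes for $r\ge1/\delta$. Moreover,
$$(1-\delta)\big[J_a(r)-\tfrac r2e_a(r)\big]=\phi_a\big((1-\delta)(1-e_a(r))\big).\tag{9}$$
Indeed, while $\operatorname{mmse}_a(r)\ge\delta$, both sides equal $\iota_a(r)-\frac r2\operatorname{mmse}_a(r)$. Afterwards both are constant.

Put $\tau_m=1-(1-\delta)m/M$ and
$$G_m(\Gamma)=\tau_m\sum_a\operatorname{tr}J_a(\Gamma_a/\tau_m),\qquad d_m=\min_\Gamma\big\{\mathcal I_m(\Gamma+\tfrac mMD)-G_m(\Gamma)\big\},$$
where the minimum is over block-diagonal $\Gamma\succeq0$. Capping the eigenvalues of $\Gamma$ at $1/\delta$ leaves $G_m$ unchanged and cannot increase $\mathcal I_m$. So a minimizer with $\|\Gamma\|\le1/\delta$ exists. Lemma 1 gives $d_0\ge0$, and the choice $\Gamma=0$ gives $d_M\le\mathcal I_M(D)$.

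*The minimizer determines the overlap.* Fix $m\ge1$ and such a minimizer. Let $\Gamma'=\Gamma+mD/M$, $Q=Q_m(\Gamma')$, and
$$W_a=\mathbf I-Q_a-e_a(\Gamma_a/\tau_m).$$
First-order optimality gives $W_a\succeq0$ and $\langle W_a,\Gamma_a\rangle=0$. Hence $W_a$ is supported on $\ker\Gamma_a$. For $u$ in that kernel, $u^{\mathsf T}W_au=-u^{\mathsf T}Q_au\le0$. Therefore $W_a=0$, that is,
$$Q_a=\mathbf I-e_a(\Gamma_a/\tau_m).\tag{10}$$

*The minimizer is regular.* For $h>0$, (10), minimality, and (F1)–(F2) give in turn
$$\begin{aligned}h\operatorname{tr}(\mathbf I-Q)-\kappa_\delta h^2N&\le G_m(\Gamma+2h\mathbf I)-G_m(\Gamma)\\&\le\mathcal I_m(\Gamma'+2h\mathbf I)-\mathcal I_m(\Gamma')\\&\le h\operatorname{tr}(\mathbf I-Q)-\tfrac h2\operatorname{tr}[Q_m(\Gamma'+h\mathbf I)-Q].\end{aligned}$$
So $(m,\Gamma')$ is $\Lambda$-regular, with $\Lambda$ independent of $m$ and $M$.

*The increment.* Use $\Gamma$ as a competitor in $d_{m-1}$. By (F1)–(F3) and (7),
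$$\mathcal I_m(\Gamma')-\mathcal I_{m-1}(\Gamma'-D/M)\ge\mathrm E\psi(\rho_Z)+\frac{\langle D,\mathbf I-Q\rangle}{2M}-o(1).$$
Differentiating $\tau J_a(\gamma/\tau)$ in $\tau$ and using (9) and (10),
$$G_{m-1}(\Gamma)-G_m(\Gamma)=\frac1M\sum_a\operatorname{tr}\phi_a((1-\delta)Q_a)+O(1/M).$$

Let $(\lambda_i,u_i)$ and $(\mu_j,v_j)$ be the eigenpairs of $Q_b$ and $Q_c$, and put $\pi_{ij}=\mathrm E(u_i^{\mathsf T}Zv_j)^2$. By (A1), $\pi$ is a probability distribution with uniform marginals. Also, $\rho_Z$ is the average of $\lambda_i\mu_j$ with weights $(u_i^{\mathsf T}Zv_j)^2/\|Z\|_F^2$. Concavity gives
$$\mathrm E\psi(\rho_Z)\ge\sum_{i,j}\pi_{ij}\psi(\lambda_i\mu_j)-o(1).$$
Combining the last three displays, and using that $\psi$ is Lipschitz,
$$d_m-d_{m-1}\ge\sum_{i,j}\pi_{ij}\,\mathcal P_s\big((1-\delta)\lambda_i,(1-\delta)\mu_j\big)-\kappa\delta-o(1),$$
with $\kappa$ independent of $\delta$. Summing over $m$ gives $\mathcal I_M(D)/M\ge\min\mathcal P_s-\kappa\delta-o(1)$. Letting $\delta\to0$ in both bounds proves (4) for simple likelihoods.

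### E. General Likelihoods

Let $[y]_k$ be the cell containing $y$ in the $k$th of a refining sequence of finite partitions that generates the Borel sets. Let $f_k(z)$ be $d(z)$ minus the divergence between the quantized versions of $p(\cdot|z)$ and $p_0$. Then $f_k$ is continuous almost everywhere, $0\le f_k\le\kappa(1+z^2)$, and $f_k\downarrow0$.

Bound conditional mutual information by the divergence from $p_0$ conditioned on the cell. This shows that quantizing the outputs lowers $\mathcal I_M(D)/M$ by at most $\mathrm Ef_k(z_1)$. It lowers $\psi$, uniformly in $\rho$, by at most $\mathrm Ef_k(W)$ with $W\sim\mathcal N(0,1)$.

Since $z_1\to W$ in law and $\mathrm Ez_1^2=1$, the variables $z_1^2$ are uniformly integrable. Hence $\mathrm Ef_k(z_1)\to\mathrm Ef_k(W)$, which tends to zero as $k\to\infty$. It therefore suffices to treat finite alphabets.

For a finite alphabet $\mathcal Y$, convolve $p(y|\cdot)$ with a narrow Gaussian and mix in a little of the uniform law. The result is simple. Given $\delta<1/2$, we can arrange that its output, maximally coupled to the original, differs from it with probability at most $\delta$. This holds for the input $W$ and, for large $M$, for the input $z_1$. By Fano's inequality, both $\mathcal I_M(D)/M$ and $\psi$ change by at most $h_2(\delta)+\delta\log|\mathcal Y|$, where $h_2$ is the binary entropy.

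This proves Theorem 1(a). It also shows that $\psi$ is continuous, so $\mathcal P_s$ is lower semicontinuous and attains its minimum.

### F. Mean-Squared Errors

We use the following consequence of compactness. If uniformly vanishing perturbations are added to $\mathcal P_s$, then every limit point of their minimizers minimizes $\mathcal P_s$.

*Proof of Theorem 1(b).* The function $s\mapsto\min\mathcal P_s$ is concave, and each minimizer supplies the supergradient $(\beta_a(1-q_a)/2)_a$. For $s_b,s_c>0$, it is thus differentiable exactly where the minimizer is unique, and this is the case almost everywhere. At such points, the gradients of the concave functions $\mathcal I_M(D)/M$ converge to its gradient. Apply (F2). ∎

*Proof of Theorem 1(c).* Here $\psi(\rho)=\frac12\log(1+(1-\rho)/\nu)$. Apply part (a) with $M$ and with $\lceil(1+\delta)M\rceil$ measurements. By (F3),
$$\liminf\,[\mathcal I_{M+1}(0)-\mathcal I_M(0)]\ge\frac{\min(\mathcal P_0+\delta\psi)-\min\mathcal P_0}\delta\ge\psi(\rho_\delta),$$
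where $\rho_\delta$ is the value of $q_bq_c$ at a perturbed minimizer. The increment on the left is at most $\frac12\log(1+\mathcal E_M/\nu)$. Letting $\delta\to0$ gives $\liminf\mathcal E_M\ge1-\rho_+$.

For the other direction, flag each measurement independently with probability $\delta$ and reveal the flags. Replace each flagged output by $\sqrt\tau z_m+W_m$, where $0\le\tau\le1/\nu$. This likelihood satisfies (L), and its function $\psi$ is
$$(1-\delta)\psi(\rho)+\tfrac\delta2\log(1+\tau(1-\rho)).$$
By part (a), raising $\tau$ from zero adds at most $M[\delta\tau(1-\rho'_\delta)/2+o(1)]$ to the information, where $\rho'_\delta$ comes from a minimizer at $\tau=0$.

Now expand the same gain by the chain rule. Each flagged output is conditioned on a degraded version of at most $M$ AWGN measurements. Its contribution is therefore at least the information in $\sqrt\tau z_{M+1}+W$ given the original data and $Z_{M+1}$. Since $\mathrm Ez_1^4\le\kappa$, the I-MMSE relation bounds this below by $\tau\mathcal E_M/2-\kappa\tau^2$. On average $\delta M$ outputs are flagged, so $\limsup\mathcal E_M\le1-\rho'_\delta+\kappa\tau$. Let $\tau\to0$ and $\delta\to0$. ∎

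## IV. Example Parameterizations

### A. Low-Rank Structure

Model (1) is model (2) with $b=\operatorname{vec}B$, $c=\operatorname{vec}C$, and $Z=\Phi\otimes\mathbf I_R/\sqrt R$. In the large-system limit, $K\asymp L$. Call $\Phi$ *isotropic* if
$$\mathrm E\langle\Phi,X\rangle^2=\frac{\|X\|_F^2}{KL}\ \text{ for all }X,\qquad\mathrm E\|\Phi\|_F^4\to1.$$
In that case $\mathcal E_M$ is the Frobenius MMSE of $B^{\mathsf T}C$ divided by $KLR$.

**Theorem 3.** *In model (1), let $\Phi$ be isotropic with $\Phi\overset d=-\Phi$.*

*(a) If $R/K\to0$ and $\|\Phi\|^2/R\to0$ in probability, then all conclusions of Theorem 1 hold whenever (P) and (L) hold and $p_b$ is symmetric.*

*(b) If $\|\Phi\|^2/R\not\to0$ in probability, then (4) fails at $s=0$ for Gaussian priors and AWGN of large enough variance.*

*(c) If $R/K\not\to0$ and $\beta_b+\beta_c\le1$, then (4) fails at $s=0$ for Gaussian priors and AWGN of small enough variance.*

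*Proof of (a).* Conditions (A1), (A2), and (A5) are immediate. Split $X$ into $R\times R$ blocks $X_{kl}$. Then
$$\mathrm E\langle Z,X\rangle^2=\frac{\sum_{k,l}(\operatorname{tr}X_{kl})^2}{KLR}\le\frac{\|X\|_F^2}{KL},$$
and $N/(KL)\to0$ gives (A3). Next, $\mathrm E_Z[Zcc^{\mathsf T}Z^{\mathsf T}]=\mathbf I_K\otimes CC^{\mathsf T}/(KLR)$, and $\mathrm E\|C\|^4=O(L^2)$ for sub-Gaussian entries [25]. The same calculation for $B$ gives (A4). ∎

*Proof of (b).* For Gaussian priors, $\phi_a(q)=-\frac12[\log(1-q)+q]\ge q^2/4$. Also, $\psi(\rho)\ge\psi(0)-\rho/(2\nu)$. Thus $\min\mathcal P_0=\psi(0)$ when $\nu\ge(\beta_b\beta_c)^{-1/2}$. On the other hand,
$$\mathcal I_M(0)/M\le I(z_1;y_1)=\psi(0)-D_{\rm KL}\big(P_{y_1}\,\|\,\mathcal N(0,1+\nu)\big).$$
So (4) would force $z_1\to\mathcal N(0,1)$ in law. In terms of the singular values $\sigma_k$ of $Z$,
$$\mathrm Ee^{iz_1}=\mathrm E\prod_k(1+\sigma_k^2)^{-1/2}\ge\mathrm E\exp\tfrac12\Big(-\|Z\|_F^2+\|Z\|^2-\log(1+\|Z\|^2)\Big).$$
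Since $\|Z\|_F\to1$, this tends to $e^{-1/2}$ only if $\|Z\|^2=\|\Phi\|^2/R\to0$ in probability. ∎

*Proof of (c).* Put $\beta=\beta_b+\beta_c\le1$ and $e=1-q_bq_c$. Then $\phi_a(q_a)\ge\frac12(\log\frac1e-1)$ and $\psi(q_bq_c)\ge\frac\beta2\log\frac e\nu$. Hence
$$\min\mathcal P_0\ge\tfrac\beta2\big(\log\tfrac1\nu-1\big).\tag{11}$$
Pass to a subsequence with $R\ge\gamma K$, where $0<\gamma\le1$. Choose an orthogonal matrix $O$, depending on $B$, that makes $OB$ upper triangular. For large $M$ this forces at least $\gamma N_b/4$ entries to vanish, while $(OB)^{\mathsf T}OC=B^{\mathsf T}C$.

Let $U$ consist of the remaining entries of $(OB,OC)$ plus independent $\mathcal N(0,\nu)$ noise, where $\nu\le1$. The Gaussian capacity bound gives
$$I(x;U)\le\tfrac12(N-\gamma N_b/4)\log\tfrac1\nu+\kappa N.$$
By isotropy, the product of the noisy factors predicts each $z_m$ with mean-squared error at most $2\nu+\nu^2$. Therefore $\mathcal I_M(0)\le I(x;U)+M\log2$. For small $\nu$, this is incompatible with (4) and (11). ∎

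### B. Particular Ensembles

Assume $R=o(K)$.

1. *Pauli matrices.* For $K=L=2^k$, let $\Phi$ be $\pm K^{-1/2}$ times a Kronecker product of $k$ matrices drawn uniformly from $\{\mathbf I,\sigma_x,\sigma_z,\sigma_x\sigma_z\}$, where $\sigma_x,\sigma_z$ are the real Pauli matrices. The normalized products form an orthonormal basis, and $\|\Phi\|=K^{-1/2}$. Theorem 3(a) applies, including at $R=1$.

2. *Sparse matrices.* Give $\Phi$ exactly $k$ nonzero entries at uniformly random positions, with i.i.d. $\mathcal N(0,1/k)$ values. Then $\mathrm E\|\Phi\|^4\le\mathrm E\operatorname{tr}(\Phi\Phi^{\mathsf T})^2\le3/k+1/K+1/L$. Theorem 3(a) applies when $k\to\infty$, however slowly.

3. *Rank-one matrices.* For isotropic, sign-symmetric $\Phi$ of rank one, $\|\Phi\|\to1$. Theorem 3(a) applies if $R\to\infty$, and Theorem 3(b) applies otherwise.

4. *Gaussian matrices and entry sampling.* Here the second alternative in (A5) holds, so no sign symmetry is needed. For i.i.d. Gaussian $\Phi$ and $\|A\|\le1$, the variable $\operatorname{tr}(AZAZ)$ has mean at most $\|A\|_F^2/(KLR)\le1/L$ in modulus. Its variance is at most $4/(KL)$ by the Poincaré inequality. For $\Phi$ selecting a uniformly random entry, $\mathrm E|\operatorname{tr}(AZAZ)|\le1/L$ directly. Thus Gaussian sensing at any sublinear rank and matrix completion at diverging sublinear rank obey the same formula.

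### C. The Counting Bound

The following result is a bilinear analogue of the noise-sensitivity threshold of [26].

**Corollary 1.** *Assume (A1)–(A5), Bernoulli–Gaussian priors with sparsity rates $\xi_b,\xi_c\in(0,1]$, and AWGN of variance $\nu\le1$. Let $\chi=\beta_b\xi_b+\beta_c\xi_c$, the number of nonzero unknowns per measurement. If $\chi<1$, then $\limsup\mathcal E_M\le\kappa\nu$. If $\chi>1$, then $\liminf\mathcal E_M\ge1/\kappa$. The constant $\kappa$ does not depend on $\nu$.*

*Proof.* Revealing the support changes $\iota_a$ by at most $\log2$. Hence $\phi_a(q)=\frac{\xi_a}2\log\frac1{1-q}+O(1)$. Put
$$F(e)=\tfrac\chi2\log\tfrac1e+\tfrac12\log(1+e/\nu),\qquad e=1-q_bq_c.$$
Then $\mathcal P_0\ge F(e)-\kappa$ everywhere, and $\mathcal P_0\le F(e)+\kappa$ when $q_b=q_c$. So every minimizer satisfies $F(e)\le\min_{(0,1]}F+2\kappa$. Now
$$F(e)-F(\nu)\ge\tfrac{1-\chi}2\log\tfrac e\nu-1,\qquad F(e)-F(1)\ge\tfrac{\chi-1}2\log\tfrac1e.$$
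These inequalities bound $e$ in the two cases. Apply Theorem 1(c). ∎

## V. Conclusion

For i.i.d. isotropic, sign-symmetric measurements at sublinear rank, the replica formula holds for all the priors and likelihoods of Theorem 3 exactly when the slices are flat. The same condition makes a new measurement Gaussian under the posterior at regular states. Dependent slices, nonzero prior means, complex signals, and the performance of efficient algorithms are not covered.

## Appendix A: A Uniform Law for Quadratic Forms

We first fix notation for all three appendices. Let
$$S=\frac12\begin{pmatrix}0&Z\\Z^{\mathsf T}&0\end{pmatrix},\qquad\text{so that}\quad z=x^{\mathsf T}Sx.$$
Choose $\eta\to0$ slowly, and set $S$ to zero unless $\|Z\|\le\eta$ and $\|Z\|_F\le2$. This changes $S$ with vanishing probability. It is done only for the new slice, not for the slices in the data. By (A1)–(A3),
$$\|S\|\le\eta,\quad\|S\|_F\le2,\quad\mathrm ES^2\preceq\frac\kappa N\mathbf I,\quad\mathrm E\langle S,X\rangle^2\le\frac{\eta^2}N\|X\|_F^2.\tag{12}$$
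For an independent copy $S'$, put $\alpha=|\langle S,S'\rangle|+\|SS'\|_F$. Then (12) gives
$$\mathrm E\alpha^2\le\kappa/N,\qquad\mathrm E\langle S,S'\rangle^2+\mathrm E\alpha^4\le\kappa\eta^2/N.\tag{13}$$

Let $u$ have independent centered sub-Gaussian entries of equal variance. Given $S,S'$, the Hanson–Wright inequality [25] bounds every fixed $L^k$ norm of $u^{\mathsf T}SS'u$ by $\kappa\alpha$, and that of $|Su|$ by $\kappa$. Define $T(u)=N\mathrm E_S[Suu^{\mathsf T}S]$. Then
$$\mathrm E\|T(u)\|_F^2=N^2\mathrm E(u^{\mathsf T}SS'u)^2\le\kappa N,\qquad\mathrm E\|T(x)\|^2\le\kappa.\tag{14}$$
The second bound comes from (A4) and also holds without truncation. Both bounds extend to conditional means of $x$ and to sums, because $T(\hat x)\preceq\mathrm E[T(x)|\mathcal F]$ and $T(u+u')\preceq2T(u)+2T(u')$.

Define the family
$$\mathcal V=\big\{N\mathrm E_S[\sigma(S)SAS]:\ -1\le\sigma\le1,\ A=A^{\mathsf T},\ \|A\|\le1\big\}.$$
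By (12), its members have operator norm at most $\kappa$.

**Lemma 3.** *(i) $\mathrm E\sup_{V\in\mathcal V}|g^{\mathsf T}Vg'|=o(N)$.*

*(ii) For each $\delta>0$, $\mathcal V$ has a Frobenius $\delta\sqrt N$-net of size $e^{o(N)}$.*

*(iii) $\mathrm E\sup_{A=A^{\mathsf T},\,\|A\|\le1}\mathrm E_S\big|x^{\mathsf T}SASx-\operatorname{tr}(SAS)\big|\to0$.*

*Proof of (i).* We reduce to a quadratic form $g^{\mathsf T}Hg$, and then show that $Hg$ is nearly determined by data carrying little information about $g$.

Fix $\ell\ge1$. Let $P$ project onto the eigenspaces of $T(g')$ with eigenvalue at most $\ell$, and put $v=PSg'$. Then $N\mathrm E_Svv^{\mathsf T}\preceq\ell\mathbf I$. In
$$g^{\mathsf T}Vg'=N\mathrm E_S[\sigma\,(Sg)^{\mathsf T}ASg'],$$
replacing $Sg'$ by $v$ costs at most $\kappa|g|\,\|T(g')\|_F/\sqrt\ell$. This has mean at most $\kappa N/\sqrt\ell$. The remaining expression is bounded by $(Ng^{\mathsf T}Hg)^{1/2}$, where
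$$H=N^2\mathrm E_{S,S'}[\sigma\sigma'(v^{\mathsf T}v')SS']$$
and $\sigma',v'$ are evaluated at $S'$. It suffices to prove $\mathrm E\sup_\sigma g^{\mathsf T}Hg=o(N)$ for fixed $\ell$.

For every vector $u$, Cauchy–Schwarz gives
$$u^{\mathsf T}Hu=\|N\mathrm E_S[\sigma Suv^{\mathsf T}]\|_F^2\le\kappa\ell|u|^2.\tag{15}$$
Since $\mathrm E_{S,S'}(v^{\mathsf T}v')^2\le\ell^2/N$, (13) gives $\operatorname{tr}H\le\kappa\ell\eta N$. Hence $\|H\|_F^2\le\kappa\ell^2\eta N$.

By duality in (15), the supremum of $g^{\mathsf T}Hg$ is attained by $\sigma(S)=\operatorname{sign}\langle X,Sgv^{\mathsf T}\rangle\in\{\pm1\}$, for a matrix $X$ chosen measurably from $(g,g')$. Use this $\sigma$ from now on.

Fix $\theta,\epsilon>0$. Put $u=g+\theta g''$ and $n=\lceil\epsilon N\rceil$. Draw independent copies $S_1,\dots,S_n,S'_1,\dots,S'_n$ of $S$, and estimate $Hu$ by
$$\hat k=n^{-2}\sum_{j,j'}k(S_j,S'_{j'}),\qquad k(S,S')=N^2\sigma\sigma'(v^{\mathsf T}v')SS'u.$$
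The variance decomposition of a two-sample U-statistic gives
$$\mathrm E|\hat k-Hu|^2\le\frac{\mathrm E|\mathrm E_{S'}k|^2+\mathrm E|\mathrm E_Sk|^2}n+\frac{\mathrm E|k|^2}{n^2}.$$
We bound the three terms, with constants depending on $\ell$ and $\theta$.

- We have $\mathrm E_{S'}k=N\sigma SWv$ with $W=N\mathrm E_{S'}[\sigma'S'uv'^{\mathsf T}]$. By (15), $\mathrm E|\mathrm E_{S'}k|^2\le N\eta^2\ell\,\mathrm E\|W\|_F^2\le\kappa\eta^2N^2$.
- We have $\mathrm E_Sk=N\sigma'YS'u$ with $Y=N\mathrm E_S[\sigma(v^{\mathsf T}v')S]$. Duality and (12) give $\|Y\|_F\le\eta\sqrt\ell\,|v'|$. Since $\mathrm E|v'|^2|S'u|^2\le\kappa$, we get $\mathrm E|\mathrm E_Sk|^2\le\kappa\eta^2N^2$.
- Finally, $\mathrm E|k|^2\le N^3\eta^2\ell\,\mathrm E|v'|^2|S'u|^2\le\kappa\eta^2N^3$.

Also, $\mathrm E|Hu-Hg|^2=\theta^2\mathrm E\|H\|_F^2=o(N)$. Hence $\mathrm E|\hat k-Hg|^2=o(N)$.

Let $\omega$ consist of $g'$, $u$, the $2n$ sampled matrices, and their $2n$ signs $\sigma$. Since $\hat k$ is a function of $\omega$, we have $\mathrm E|Hg-\mathrm E[Hg|\omega]|^2=o(N)$. A law with mean $\mu$ has divergence at least $|\mu|^2/2$ from the standard Gaussian, so
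$$\mathrm E|\mathrm E[g|\omega]|^2\le2I(g;\omega)\le N/\theta^2+4n\log2.$$
Consequently,
$$\mathrm Eg^{\mathsf T}Hg=\mathrm E\big[\mathrm E[g|\omega]^{\mathsf T}\mathrm E[Hg|\omega]\big]+o(N)\le\kappa\ell N\sqrt{\theta^{-2}+\epsilon}+o(N),$$
where $\kappa$ is now independent of $\theta$ and $\epsilon$. Let $\theta\to\infty$ and $\epsilon\to0$. ∎

*Proof of (ii).* Otherwise, along a subsequence, $\mathcal V$ contains $\lceil e^{\gamma N}\rceil$ matrices $V_j$ at mutual distance at least $\delta\sqrt N$, for every small enough $\gamma>0$. By Gaussian concentration, each pair satisfies $|(V_j-V_k)g'|\ge\delta\sqrt N/2$ except with probability $2e^{-\delta^2N/\kappa}$. For small $\gamma$, all pairs do so with probability tending to one. Sudakov's inequality then gives $\mathrm E_g\max_jg^{\mathsf T}V_jg'\ge\delta\sqrt\gamma N/\kappa$, contradicting (i). ∎

*Proof of (iii).* The quantity equals $N^{-1}\mathrm E\sup_{\mathcal V}|x^{\mathsf T}Vx-\operatorname{tr}V|$.

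Decoupling [25, Sec. 6.1] bounds the expected supremum of the off-diagonal part by $4\mathrm E\sup_{\mathcal V}|x^{\mathsf T}Vx'|$, with $x'$ an independent copy. In any normed space, independent centered sub-Gaussian coefficients satisfy $\mathrm E\|\sum x_ia_i\|\le\kappa\mathrm E\|\sum g_ia_i\|$ [27, Lemmas 4.6 and 6.3]. Two applications and (i) make this part $o(N)$.

For the diagonal part $\sum_iV_{ii}(x_i^2-1)$, Bernstein's inequality bounds the expected maximum over the net of (ii) by $o(N)$. Passing from the net to $\mathcal V$ costs at most $\kappa\delta N$. Let $\delta\to0$. ∎

## Appendix B: Concentration of the Posterior Covariance

**Lemma 4.** *Let the likelihood be simple. Consider states $(m,\Gamma+h\mathbf I)$, where $(m,\Gamma)$ is $\Lambda$-regular and $h\to0$, and suppose $\mathrm E\|\Sigma\|_F^2\le\kappa N$. If $A$ is a symmetric function of the data with $\|A\|\le\kappa$, then*
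$$\mathrm E\big|\operatorname{tr}\big((\Sigma-\mathrm E\Sigma)SAS\big)\big|\to0.$$

*Proof.* Take $\sigma(S)$ to be the sign of the trace. The expectation is then a bounded multiple of $\mathrm E\langle\Sigma-\mathrm E\Sigma,V\rangle/N$, with $V\in\mathcal V$ a function of the data. Rounding $V$ to the net of Lemma 3(ii) costs at most $\kappa\delta$.

After an affine rescaling, it suffices to prove the following. If $\omega$ is a function of the data with $e^{o(N)}$ values, and $0\preceq V_\omega\preceq\mathbf I$, then
$$\mathrm E\langle\Sigma-\mathrm E\Sigma,V_\omega\rangle\ge-o(N).\tag{16}$$
The opposite inequality follows by using $\mathbf I-V_\omega$.

Put $\Gamma_+=\Gamma+h\mathbf I$ and $Y=\Gamma_+^{1/2}x+g$. Fix $\tau>0$ and let $U=(\tau V_\omega)^{1/2}x+g'$. The Gaussian capacity bound gives
$$I(x;U|\mathcal F)\le\tfrac\tau2\mathrm E\langle\Sigma,V_\omega\rangle.$$
For deterministic $0\preceq V\preceq\mathbf I$, (F2) and (5) give
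$$j(V):=\mathcal I_m(\Gamma_++\tau V)-\mathcal I_m(\Gamma_+)\ge\tfrac\tau2\big[\langle\mathrm E\Sigma,V\rangle-\Lambda(h+\tau)N\big].$$
Thus (16) follows, on letting $\tau\to0$, once we show
$$I(x;U|\mathcal F)=\mathrm Ej(V_\omega)+o(N).\tag{17}$$

*A continuous representation.* With $x'$ drawn from the prior, define
$$\Psi_V=-\log\mathrm E_{x'}\Big[e^{-\frac12|Y-\Gamma_+^{1/2}x'|^2-\frac12|U-(\tau V)^{1/2}x'|^2}\prod_{k\le m}p(y_k|z_k(x'))\Big].$$
Let $\Psi^\circ$ be the same expression without the $U$ term. Then
$$I(x;U|\mathcal F)=\mathrm E\Psi_{V_\omega}-\mathrm E\Psi^\circ-N/2.$$
The same formula gives $\mathrm Ej(V_\omega)$ when evaluated on a copy of the experiment that is independent of $\omega$.

Changing one pair $(y_k,Z_k)$ changes $\Psi_V$ by at most $\kappa$. The gradient of $\Psi_V$ in $(Y,U)$ is the posterior mean of the residual. By the Gibbs variational principle, the posterior mean squared residual is at most $2\Psi_V$. So $\sqrt{2\Psi_V}$ is 1-Lipschitz in $(Y,U)$. Jensen's inequality also gives $\Psi_V\le|Y|^2+|U|^2+\kappa N$.

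Hence (17) holds if we can construct a copy, independent of $\omega$, that changes $o(N)$ pairs $(y_k,Z_k)$ on average and moves $(Y,U)$ by $o(N)$ in mean square.

*The coupling.* Generate $y_k$ from $z_k$ and a uniform variable $a_k$ by inverting the distribution function. The noise variables $g_i$ and $(Z_k,a_k)$ are independent of each other and of $x$. Their joint mutual information with $(x,\omega)$ is at most the entropy of $\omega$, which is $o(N)$.

Marton's inequality [20] couples any law $\mu$ to a product law $\mu_0$ on $n$ coordinates with expected Hamming distance at most $\sqrt{nD_{\rm KL}(\mu\|\mu_0)/2}$. Apply it conditionally on $(x,\omega)$. This gives a copy of the noise that is independent of $(x,\omega)$ and differs in $o(N)$ coordinates on average.

Apply it again, using only $(x,\omega)$ and fresh randomness. This gives a copy $\tilde x$ of $x$ that is independent of $\omega$ and differs in $o(N)$ coordinates on average. The copied noise is independent of $(x,\tilde x,\omega)$. Use the same $g'$ in both experiments.

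Bounded fourth moments turn the Hamming bounds into mean-square bounds of $o(N)$ for $x$ and $g$, and hence for $(Y,U)$. An output whose noise is unchanged can differ only because $z_k$ has moved. By the independence of the copied noise, this has probability at most
$$\kappa\,\mathrm E|(x-\tilde x)^{\mathsf T}S(x+\tilde x)|\le\frac\kappa{\sqrt N}\,\mathrm E\big[|x-\tilde x|\,\|T(x+\tilde x)\|^{1/2}\big]=o(1),$$
where we used (14) for the untruncated $S$. This proves (17). ∎

## Appendix C: Central Limit Theorem

We prove Theorem 2 along an arbitrary sequence of $\Lambda$-regular states, which gives the stated uniformity. Fix $t$. The aim is to derive the differential equation satisfied by a Gaussian characteristic function.

*Step 1: A weak extra observation.* Let $U=x+\theta g$, with fresh noise $g$ and $\theta=h^{-1/2}$. The data $\mathcal F_+=(\mathcal F,U)$ are equivalent to the state $(m,\Gamma+h\mathbf I)$. Mark quantities in this state by a subscript $+$, and put $w=x-\hat x_+$. Given $h_0>0$, (F2) and (5) provide $h\in[h_0/2,h_0]$ with
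$$\mathrm E\|\Sigma_+\|_F^2\le2\Lambda N,\qquad\mathrm E|\hat x_+-\hat x|^2=\operatorname{tr}(Q_+-Q)\le\Lambda hN.\tag{18}$$

*Step 2: A nearly affine vector field.* Let $\sigma$ be any complex function of $(\mathcal F,S)$ with $|\sigma|\le1$. Define the entire function
$$f(u)=N\mathrm E_S\big[\sigma e^{itu^{\mathsf T}Su}S(u+\hat x)\big],\qquad u\in\mathbb C^N.$$
Put $\zeta=x+\theta(g+ig')$. We claim that, for fixed $h_0$ and large $M$,
$$\mathcal D^2:=\mathrm E\|\nabla^2f(\zeta)\|_F^2\le\kappa_{h_0,t}\,\eta N.\tag{19}$$

Write $v=S\zeta$, $p=S(\zeta+\hat x)$, and $\varepsilon=e^{it\zeta^{\mathsf T}S\zeta}$. Then
$$\partial_k\partial_lf_j(\zeta)=N\mathrm E_S\Big[\sigma\varepsilon\big(-4t^2p_jv_kv_l+2it(S_{jl}v_k+p_jS_{kl}+S_{jk}v_l)\big)\Big].$$
Expand the squared norm of each term using an independent copy $S'$. This gives
$$\mathcal D^2\le\kappa N^2\,\mathrm E\Big[|\varepsilon\varepsilon'|\,\big(|p^*p'|+|v^*v'|\big)\big(|v^*v'|^2+|\langle S,S'\rangle|\big)\Big].$$

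Given $S$, we have $\mathrm E_{g'}|\varepsilon|^k=\exp(2k^2t^2\theta^2|S(x+\theta g)|^2)$. Since $\|S\|_F\le2$ and $\|S\|\le\eta\to0$, Hanson–Wright bounds every fixed moment of $\varepsilon$, uniformly in $S$. Applied to real and imaginary parts, it also bounds the conditional $L^k$ norms of $v^*v'$ by $\kappa\alpha$. By (13) and Hölder's inequality, $|\varepsilon\varepsilon'|(|v^*v'|^2+|\langle S,S'\rangle|)$ has second moment at most $\kappa\eta^2/N$.

Next, $\mathrm E|v^*v'|^2\le\kappa/N$. Also, $\mathrm E|p^*p'|^2=\mathrm E\|\mathrm E_Spp^*\|_F^2\le\kappa/N$, by (14) and $pp^*\preceq2vv^*+2S\hat x\hat x^{\mathsf T}S$. Cauchy–Schwarz now proves (19).

The bound is uniform in $\sigma$. We may therefore let $h_0\to0$ so slowly that $\theta^4\mathcal D^2=o(N)$, and we do so from now on.

*Step 3: An approximate integration by parts.* Define $\tilde f(u)=\mathrm E_{g'}f(u+i\theta g')$ for real $u$. The law of $g+ig'$ is invariant under multiplication by a phase, so the mean-value property gives
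$$\mathrm E_g\tilde f(U)=f(x),\qquad\mathrm E_g\nabla\tilde f(U)=\nabla f(x).$$
The moment bounds of Step 2 justify these integrations. By Jensen's inequality, $\mathrm E\|\nabla^2\tilde f(U)\|_F^2\le\mathcal D^2$.

Given $(x,\mathcal F)$, expand $\varphi(g)=\tilde f(x+\theta g)$ into Hermite components $\varphi_k$. The Ornstein–Uhlenbeck operator $\mathcal L=\Delta-g\cdot\nabla$ multiplies $\varphi_k$ by $-k$. Hence
$$\mathrm E|\varphi+\mathcal L\varphi-f(x)|^2=\sum_{k\ge2}(k-1)^2\mathrm E|\varphi_k|^2\le\mathrm E\|\nabla^2\varphi\|_F^2\le\theta^4\mathcal D^2=o(N).$$
On the other hand, direct differentiation gives
$$\varphi+\mathcal L\varphi=\big[\tilde f(U)+\theta^2\Delta\tilde f(U)-\nabla\tilde f(U)\,U\big]+\nabla\tilde f(U)\,x.$$
The bracket and $\nabla\tilde f(U)$ are functions of $\mathcal F_+$. Pairing with $w$ and taking expectations therefore yields
$$\mathrm Ew^{\mathsf T}f(x)=\mathrm E\langle\nabla\tilde f(U),\Sigma_+\rangle+o(N).$$

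The Poincaré inequality gives $\mathrm E\|\nabla\tilde f(U)-\nabla f(x)\|_F^2\le\theta^2\mathcal D^2=o(N)$. By (18), we may replace $\nabla\tilde f(U)$ by $\nabla f(x)$. We may also replace $w$ by $x-\hat x$, using (14), (18), and
$$|(\hat x_+-\hat x)^{\mathsf T}f(x)|\le|\hat x_+-\hat x|\,\big(N\|T(x+\hat x)\|\big)^{1/2}.$$
Now use $z-\hat z=(x-\hat x)^{\mathsf T}S(x+\hat x)$ and $\mathrm E\langle S,\Sigma_+\rangle^2\le2\Lambda\eta^2$. Dividing by $N$, we obtain, uniformly in $\sigma$,
$$\mathrm E\big[\sigma e^{itz}(z-\hat z-2itX)\big]\to0,\qquad X=(x+\hat x)^{\mathsf T}S\Sigma_+Sx.\tag{20}$$

*Step 4: The variance.* Write $\approx$ for a difference tending to zero in $L^1$. We show that
$$X\approx\operatorname{tr}S^2-\operatorname{tr}(QSQS).\tag{21}$$

Let $A$ be $\Sigma_+$ with its eigenvalues above a fixed $\ell$ set to zero, and put $r=\operatorname{tr}(\Sigma_+-A)/N$. By (18), $\mathrm Er\le2\Lambda/\ell$. Since $r\le\mathrm E[|x|^2|\mathcal F_+]/N$ has bounded third moment, $\mathrm Er^2\le\kappa/\sqrt\ell$. Replacing $\Sigma_+$ by $A$ in $X$ thus costs at most
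$$\mathrm E\big[r\,\|T(x+\hat x)\|^{1/2}\|T(x)\|^{1/2}\big]\le\kappa\ell^{-1/4}.$$

By (12) and (18), $(\hat x-\hat x_+)^{\mathsf T}SASx\approx0$. Given $(\mathcal F_+,S)$, the variable $\hat x_+^{\mathsf T}SASw$ has second moment at most $\ell^2\eta\,|S\hat x_+|^2\|\Sigma_+S\|_F$. Both $|S\hat x_+|$ and $\|\Sigma_+S\|_F$ are bounded in $L^2$, so this variable is also $\approx0$. Hence
$$(x+\hat x)^{\mathsf T}SASx\approx x^{\mathsf T}SASx+\hat x_+^{\mathsf T}SAS\hat x_+.$$

Lemma 3(iii) gives $x^{\mathsf T}SASx\approx\operatorname{tr}(SAS)$. Take the conditional expectation of this relation given $(\mathcal F_+,S)$, and then apply Lemma 4:
$$\hat x_+^{\mathsf T}SAS\hat x_+\approx\operatorname{tr}\big((\mathbf I-\Sigma_+)SAS\big)\approx\operatorname{tr}(Q_+SAS).$$
The two terms therefore sum to $\operatorname{tr}(AS(\mathbf I+Q_+)S)$, up to $\approx$.

Restoring $\Sigma_+$ in place of $A$ costs at most $\kappa\mathrm Er$. A second use of Lemma 4, with the matrix $\mathbf I+Q_+$, replaces $\Sigma_+$ by $\mathbf I-Q_+$. The result is $\operatorname{tr}S^2-\operatorname{tr}(Q_+SQ_+S)$. Replacing $Q_+$ by $Q$ costs at most $2\mathrm E\operatorname{tr}((Q_+-Q)S^2)\to0$. Letting $\ell\to\infty$ proves (21).

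For the untruncated slice, twice the right side of (21) equals
$$\|Z\|_F^2(1-\rho_Z)-\operatorname{tr}(Q_{cb}ZQ_{cb}Z),\qquad Q_{cb}=\mathrm E\,\hat c\hat b^{\mathsf T}.$$
Under the first alternative in (A5), negate $b$, its side-observation noise, and all observed slices. This preserves the model and maps $(\hat b,\hat c)$ to $(-\hat b,\hat c)$, so $Q_{cb}=0$. Under the second alternative, the last trace is $\approx0$. In both cases, $2X\approx1-\rho_Z$.

*Step 5: Proof of (6).* Let $\Xi(t)=\mathrm E[e^{it(z-\hat z)}|\mathcal F,Z]$. Choosing the phase $\sigma$ in (20) to produce a modulus gives
$$\mathrm E\big|\Xi'(t)+t(1-\rho_Z)\Xi(t)\big|\to0\quad\text{for each }t.$$
By (14), $\mathrm E|z-\hat z|\le\kappa$, so this expectation is at most $\kappa(1+|t|)$. Integrate the derivative of $\Xi(t)e^{t^2(1-\rho_Z)/2}$ from zero and use dominated convergence. This proves (6), since the truncation of $S$ has vanishing probability.

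*Step 6: Proof of (7).* For the empty state, (6) gives $\mathrm E[e^{itz}|Z]\approx e^{-t^2/2}$. For the given state, it gives
$$\mathrm E[e^{itz}|Z]\approx\mathrm E[e^{it\hat z}|Z]\,e^{-t^2(1-\rho_Z)/2}.$$
Therefore $\mathrm E[e^{it\hat z}|Z]\approx e^{-t^2\rho_Z/2}$.

Consider the triple formed by $\rho_Z$, $\hat z$, and the conditional law of $z$ given $(\mathcal F,Z)$. It is tight, and every subsequential limit has the form
$$\big(\rho,\ \sqrt\rho\,V,\ \mathcal N(\sqrt\rho\,V,1-\rho)\big),$$
with $V$ standard Gaussian and independent of $\rho$. For a simple likelihood, mutual information is a bounded, weakly continuous function of the input law. Its expectation at the conditional law of $z$ is $\mathcal I_{m+1}(\Gamma)-\mathcal I_m(\Gamma)$. Along the subsequence this converges to $\mathrm E\psi(\rho)$, as does $\mathrm E\psi(\rho_Z)$. This proves (7). ∎
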